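# A Sharp Confidence Threshold for Risk-Averse Critical Node Detection under Cascades with a Fixed Number of Stages

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how to choose one set of nodes, within a budget, that maximizes the risk-averse damage of a cascade whose arcs transmit failures independently. Risk is measured by Conditional Value-at-Risk (CVaR). Damage is the number of failed nodes or, for forest layers, the number of disconnected pairs. The benchmark is the optimal average damage over the worst fraction β of outcomes, where β is fixed. For every fixed number of cascade stages, we give a randomized polynomial-time algorithm that secures a constant share of this benchmark over the worst fraction γ of outcomes, whenever γ > β^(1−1/e). With node costs and at least four stages, this threshold is sharp: for γ < β^(1−1/e), even a share n^(ε−1) is unattainable on n-node networks unless NP = RP. If the number of stages is fixed and the arc probabilities are bounded below by a constant, every γ > β admits the ratio 1 − 1/e − ε, which is optimal from three stages on. The proofs rest on a new decomposition of cascades with a deadline, for which the classical log-supermodularity inequality of percolation fails.

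**Keywords** Interdependent networks · Cascading failures · Critical nodes · Conditional Value-at-Risk · Approximation algorithms · Percolation

## 1 Introduction

A vulnerability assessment should identify nodes whose loss causes serious damage reliably, and not only on average. Veremyev, Pavlikov, Pasiliao, Thai and Boginski [1] formalized this task for two interdependent networks. An attacker disables a set of nodes, failures spread at random for $S$ stages, and the attack is judged by the CVaR of what survives. Their exact methods handle small stochastic instances. They name efficient heuristics and weighted problems as directions for further work.

This paper asks how much confidence a polynomial-time algorithm can guarantee. Let $\mathrm{OPT}_\beta$ be the largest average damage that a feasible attack achieves over its worst fraction $\beta$ of outcomes. An *$(r,\beta,\gamma)$-approximation* returns one feasible attack whose average damage over its worst fraction $\gamma$ of outcomes is at least $r\cdot\mathrm{OPT}_\beta$. It may not exceed the budget or the number of stages. Throughout, $\beta$ and $\gamma$ are constants and

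$$\kappa=1-1/e .$$

We prove the following. The algorithms apply to the number of failed nodes in arbitrary networks, and to pairwise connectivity when the layers are forests. The lower bounds assume NP ≠ RP.

- **The threshold.** For fixed $S$, arbitrary costs and arbitrary arc probabilities, a constant $r$ is achievable whenever $\gamma>\beta^{\kappa}$ (Theorem 2). For $S\ge4$ and $\gamma<\beta^\kappa$, not even $r=n^{\varepsilon-1}$ is achievable (Proposition 1).
- **The optimal ratio without rare arcs.** For fixed $S$ and probabilities bounded below by a constant, $r=\kappa-\varepsilon$ is achievable for every $\gamma>\beta$ (Theorem 3). This includes the model of [1] with a fixed common probability. For $S\ge3$ the ratio cannot be improved, even with unit costs (Proposition 2).
- **Unbounded $S$.** If $S$ is part of the input, a constant $r$ is achievable whenever $\gamma>\sqrt\beta$ (Theorem 2).

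For example, take a benchmark at 99% confidence and fix $S\geq4$. A constant share of it can be secured at 94% confidence, and no constant share can be secured at 95%. Independence is essential here. For an arbitrary list of scenarios, no constant share can be secured at 64% confidence (Remark 1).

These results classify complexity. The degrees of the polynomial running times depend on the fixed parameters and are large.

### 1.1 Related Previous Work

The propagation rule of [1] is the independent cascade model stopped after $S$ steps. Its expected spread is submodular, which gives the ratio $\kappa-\varepsilon$ for risk-neutral seed selection [2].

For CVaR, Maehara [3] showed that stochastic submodular utilities admit no multiplicative approximation by a single set. Later guarantees concern portfolios of sets [4–6], or carry an additive error that depends on the optimum [7]. Zhang et al. [8] treat probabilistic coverage by one seed set, with a logarithmic increase in the number of seeds and an additive term that depends on concentration. Sadeh, Cohen and Kaplan [9] use a bounded number of steps to reduce the sample size needed for the expected spread. We know of no earlier constant-factor CVaR guarantee for a single budget-feasible seed set in general networks with a deadline.

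The closest structural result is due to van den Berg, Häggström and Kahn [10, inequality (17)]. Let $f(C)$ be the probability that no node of $C$ reaches a given sink. When path lengths are unrestricted, their inequality, with arcs reversed, says that $-\log f$ is submodular. Standard submodular maximization, given values of $f$, then yields the exponent $\kappa$. With a deadline this inequality is false (Example 1). Our main technical result, Theorem 1, recovers the exponent by a different argument.

When no arc is rare, our decomposition is similar in spirit to the sparsification of bounded-width DNF formulas [11]. We also use several known devices:

- the ghost vertex of percolation theory [12];
- the exponential relaxation of coverage functions [13] and pipage rounding [14];
- the entropic bound on CVaR [15];
- enumeration of a few items before randomized rounding [16].

## 2 Critical Nodes under Risk: Basic Model

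### 2.1 Failure Propagation and Damage

The network has two layers and $n$ nodes in total. Dependency arcs join nodes in different layers. Each arc $a$ is *open* with probability $p_a>0$, independently of the others. After an attack $C$, a node *fails* if an open path with at most $S$ arcs leads to it from $C$. Nodes have costs $c_u>0$, and $C$ is *feasible* if $c(C)=\sum_{u\in C}c_u\le W$.

**Definition 1 (Damage)** The input lists $M$ nonempty sets of nodes, called *targets*. An attack *hits* a target if some node of the target fails. The damage $D(C)$ is the number of targets hit by $C$.

With singleton targets, $M-D(C)$ is the number of operational nodes, which is the metric $F_1$ of [1]. If the layers are forests, take one target for each connected pair, consisting of the nodes on the path between them. Then $M-D(C)$ is the pairwise connectivity $F_2$ of [1].

### 2.2 Risk Measure

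For a random variable $X$ with quantile function $X^{\leftarrow}$ and for $\gamma\in(0,1]$, define the lower-tail mean

$$\mathrm{LM}_\gamma(X)=\frac1\gamma\int_0^\gamma X^{\leftarrow}(z)\,dz=\max_{z}\Big\{z-\frac1\gamma\,\mathbb E(z-X)^+\Big\}. \tag{1}$$

The second expression is the formula of Rockafellar and Uryasev [17]. Since $\mathrm{CVaR}_{1-\gamma}(M-D)=M-\mathrm{LM}_\gamma(D)$, minimizing the CVaR objective of [1] is the same as maximizing $\mathrm{LM}_\gamma(D)$.

The functional $\mathrm{LM}_\gamma$ is monotone and positively homogeneous. By (1),

$$\mathrm{LM}_\gamma(X)\ge \mathrm{LM}_\gamma(Y)-\mathbb E(Y-X)^+/\gamma . \tag{2}$$

**Definition 2** For $\beta\in(0,1)$, let $\mathrm{OPT}_\beta$ be the maximum of $\mathrm{LM}_\beta(D(C))$ over feasible $C$. An *$(r,\beta,\gamma)$-approximation* is a randomized polynomial-time algorithm that, with probability at least $2/3$, returns a feasible $C$ with $\mathrm{LM}_\gamma(D(C))\ge r\cdot\mathrm{OPT}_\beta$.

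### 2.3 Scenario Generation

Write $\widehat{\mathrm{LM}}_\gamma$ for the lower-tail mean computed from $Q$ independent scenarios. If $X$ takes values in $\{0,\dots,M\}$, the maximum in (1) is attained in that set. Hoeffding's inequality and a union bound therefore give the following fact.

**Sampling fact.** For $s>0$ and a suitable $Q$ polynomial in $n$, $M$ and $1/s$, the following holds with probability at least $0.99$. We have $|\widehat{\mathrm{LM}}_\gamma-\mathrm{LM}_\gamma|\le s$ for all $2^n$ variables $D(C)$, and for any one further prescribed variable with values in $\{0,\dots,M\}$.

We also use the Efron–Stein inequality [18]. Let $g$ be a function of independent bits with means $y_u$, and let $\Delta_u$ be the difference between its values for the two states of bit $u$. Then

$$\operatorname{Var}g\le\sum_u y_u(1-y_u)\,\mathbb E\Delta_u^2 . \tag{3}$$

## 3 Computational Complexity

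We use Feige's reduction for maximum coverage [19, Section 5]. For every $\xi>0$, it is NP-hard to distinguish set systems in which some $k$ sets cover all $m$ elements from those in which any $k$ sets cover at most $(\kappa+\xi)m$ elements. We may assume that every element lies in some set. By duplicating elements, we may also assume that $m$ is large.

Both reductions use singleton targets, a common arc probability $p$, and the following gadget. Layer 1 has a node for each set and a node for each element. For each set and each of its elements, layer 2 has $\lceil 2p^{-2}\ln m\rceil$ relay nodes, with arcs from the set to each relay and from each relay to the element. If a cover is attacked, then all elements fail by stage 2 with probability at least $1-1/m$.

**Proposition 1** *Fix $\beta\in(0,1)$, $0<\gamma<\beta^\kappa$, $\varepsilon\in(0,1)$ and $S\ge4$. Unless NP = RP, there is no $(n^{\varepsilon-1},\beta,\gamma)$-approximation, even for the metric $F_1$ with two cost values and a common arc probability given in the input. The same holds if the common probability $p\in(0,1)$ is fixed and $S$ is part of the input.*

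*Proof* Choose a rational $h>0$ and $\xi>0$ such that $e^{-h}<\beta$ and $e^{-(\kappa+\xi)h}>\gamma$. Put $p=h/m$. Add to the gadget a hub in layer 2, with an arc from every element and with arcs to $N$ new leaves in layer 1. Let $n_0$ be the number of non-leaf nodes, and take $N=n_0^{\,i}$ for a large constant $i$. Set nodes cost 1, all other nodes cost $k+1$, and $W=k$.

Suppose that a cover with $k$ sets exists. Attacking it makes the hub and at least $pN/2$ leaves fail with probability at least $1-e^{-h}-o(1)$. Since $e^{-h}<\beta$, we get $\mathrm{OPT}_\beta=\Omega(pN)$. For large $i$, this gives $n^{\varepsilon-1}\mathrm{OPT}_\beta>n_0$.

If an attack covers at most $(\kappa+\xi)m$ elements, the hub survives with probability at least $(1-p)^{(\kappa+\xi)m}>\gamma$. Such an attack has $\mathrm{LM}_\gamma(D)\le n_0$. So when a cover exists, the approximation must return at most $k$ sets covering more than $(\kappa+\xi)m$ elements. This can be checked directly, which gives NP = RP.

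For fixed $p$, let $\ell$ be the least odd integer with $p^\ell\le m^{-2}$. Replace each arc into the hub by $\lceil h/(mp^\ell)\rceil$ internally disjoint paths of length $\ell$, and put $S=\ell+3$. A failed element now transmits to the hub with probability $(1+o(1))h/m$, and the argument is unchanged. ∎

**Remark 1** Suppose that the input is an arbitrary list of scenarios. Take the first construction with $m$ equally likely scenarios, where in scenario $i$ all arcs are open except those entering the hub from elements other than $i$. A cover always destroys the hub. An attack covering at most $(\kappa+\xi)m$ elements misses it with probability at least $1/e-\xi$. The hardness then holds for every $\gamma<1/e$, however small $\beta$ is.

**Proposition 2** *Fix $S\ge3$, a common probability $p\in(0,1]$, levels $\beta,\gamma$ and $\varepsilon>0$. Unless NP = RP, there is no $(\kappa+\varepsilon,\beta,\gamma)$-approximation for $F_1$, even with unit costs.*

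*Proof* Take $\xi<\varepsilon$ and $W=k$. Let the gadget have $n_0$ nodes, and give each element arcs to $N=n_0^2$ private leaves in layer 2. If a cover with $k$ sets exists, attacking it causes damage at least $(1-o(1))pNm$ with probability $1-o(1)$. Hence $\mathrm{OPT}_\beta\ge(1-o(1))pNm$.

Given a feasible attack, discard its leaves and replace each relay or element in it by a set containing the corresponding element. If the resulting sets cover at most $(\kappa+\xi)m$ elements, then the original attack satisfies

$$\mathrm{LM}_\gamma(D)\le\mathbb ED\le n_0+k+(\kappa+\xi)pNm .$$

For large $m$, an approximation therefore distinguishes Feige's two cases as before. ∎

## 4 Structure of Cascades with a Bounded Number of Stages

In this section we consider any finite digraph with independent arcs, a sink $t$, and a deadline $L\ge1$. A node *succeeds* if it has an open path to $t$ with at most $L$ arcs. Let $f(C)$ be the probability that no node of $C$ succeeds.

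**Example 1** Take the path $u_1\to u_2\to w\to u_3\to t$ and a second path $w\to w'\to w''\to t$, with $L=4$. The arcs $(u_2,w)$ and $(u_3,t)$ have probability $p\in(0,1)$, and all other arcs have probability 1. Then $u_2$ needs the first random arc, $u_3$ needs the second, and $u_1$ needs both. Hence

$$f(\{u_1,u_2\})\,f(\{u_1,u_3\})=(1-p)^2>(1-p^2)(1-p)^2=f(\{u_1\})\,f(\{u_1,u_2,u_3\}).$$

So $-\log f$ is not submodular, and the violation is unbounded as $p\to1$.

An *$x$-sample* of $C$ contains each node of $C$ independently with probability $x$.

**Theorem 1 (Thinning inequality)** *Let $t\notin C$ and $s\in(0,1)$. There is a set $H\subseteq C$ with $|H|\le(L/s)^{3L}$ such that, for every $x\in(0,1]$, an $x$-sample $R$ of $C$ satisfies*

$$\mathbb E f(H\cup R)\le\big(f(C)+4s\big)^{x(1-s)} .$$

The bound on $|H|$ does not depend on the graph, on its probabilities, or on $|C|$. The proof shows that the nodes outside $H$ matter almost only through rare arcs, and that these arcs can be left unrevealed until everything else is known.

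### 4.1 An Exploration that Reserves Rare Arcs

Call the nodes of $C$ *sources*. Fix an order on the sources and an order on the arcs. Put

$$\delta=s/L,\qquad \eta_j=\delta^{3(L-j)}\quad(0\le j\le L).$$

We construct disjoint sets $N_0,N_1,\dots$ and write $B_j=N_0\cup\dots\cup N_j$. Each node of $N_j$ has an *owner*, which is a source that reaches it by $j$ open arcs. We start with $N_0=C$, where each source owns itself. Step $j$ is carried out if $j<L$ and $t\notin B_j$. Let $\mathcal F_j$ record the states of the arcs inspected before step $j$.

**The leading arc.** At step $j$, let $A_j$ be the set of arcs from $N_j$ to nodes outside $B_j$. An arc of $A_j$ has the same owner as its tail. Let $\Gamma_j$ be the states of all arcs with both ends outside $B_j$. None of these arcs has been inspected. Given $\mathcal F_j$, the arcs of $A_j$ and those recorded in $\Gamma_j$ are therefore independent and have their original probabilities.

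For $v\notin B_j$, let $d_j(v)$ be the length of a shortest open path from $v$ to $t$ that avoids $B_j$, or $\infty$ if there is none. An arc of $A_j$ with head $v$ is *useful* if $j+1+d_j(v)\le L$. Rank the useful arcs by $d_j(v)$, then by owner, then by the order on arcs. Given $\mathcal F_j$, this ranking depends only on $\Gamma_j$.

Let $a_j$ be the first open useful arc, if there is one, and let $U_j$ be its owner. If the exploration has stopped with $t\in N_j$, let $U_j$ be the owner of $t$. In all other cases $U_j$ is undefined. The exploration does not observe $\Gamma_j$ or $a_j$. It uses only their conditional distributions.

**Definition 3**

- A source $u$ is *heavy at $j$* if $\mathbb P(U_j=u\mid\mathcal F_j)\ge\eta_j$, and *light at $j$* otherwise.
- A useful arc $a$ is *exposed* if $\prod(1-p_{a'})\ge\delta$, where the product runs over the useful arcs $a'$ ranked before $a$.
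- For $a\in A_j$, let $\pi_a=\mathbb P(a\text{ is exposed}\mid\mathcal F_j)$. The arc $a$ is *reserved* if its owner is light at $j$ and $\pi_a\ge\delta\eta_{j+1}$.

At most $1/\eta_j$ sources are heavy at $j$. Let $H$ be the set of sources that are heavy at 0. This set is deterministic, and $|H|\le(L/s)^{3L}$.

**Forward pass.** Step $j$ inspects exactly the unreserved arcs of $A_j$. The heads of the open inspected arcs form $N_{j+1}$. Each such head takes the first owner among the open inspected arcs that enter it.

**Backward pass.** When the forward pass ends, reveal every unreserved arc of the graph. Then take the steps $j$ in decreasing order. Call a reserved arc of step $j$ *decisive* if its head reaches $t$ by at most $L-j-1$ arcs that have already been revealed to be open. After classifying all reserved arcs of step $j$, reveal those that are not decisive.

Let $\mathcal G$ record everything revealed in the two passes. Only the decisive arcs remain unrevealed.

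**Lemma 1**

*(a) The reserved arcs owned by any one source satisfy $\sum p_a\le s$.*

*(b) Given $\mathcal G$, the decisive arcs are independent and have their original probabilities. If a decisive arc is open, its owner succeeds.*

*(c) The following event has probability at most $4s$: some source succeeds, no source in $H$ succeeds, and no decisive arc is open.*

*Proof* (a) Given $\mathcal F_j$ and $\Gamma_j$, an exposed arc $a$ equals $a_j$ with probability at least $\delta p_a$. So for a source $u$ that is light at $j$,

$$\sum_{a\in A_j\text{ owned by }u}p_a\pi_a\le\eta_j/\delta=\delta^2\eta_{j+1}. \tag{4}$$

Reserved arcs have $\pi_a\ge\delta\eta_{j+1}$. Those of step $j$ owned by $u$ therefore have total probability at most $\delta$. There are at most $L$ steps.

(b) Every decision to reveal an arc depends only on states revealed earlier, which gives the first claim. The owner of a decisive arc of step $j$ reaches its tail by $j$ open arcs, and its head reaches $t$ by at most $L-j-1$ open arcs. This gives the second claim.

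(c) We first prove three claims.

**Claim 1.** *If $a_j$ exists and is not reserved, then $U_{j+1}=U_j$.*

Let $v$ be the head of $a_j$, and put $d=d_j(v)$ and $u=U_j$. By the choice of $a_j$, every $z\in N_{j+1}$ satisfies

$$(d_j(z),\ \mathrm{owner}(z))\ge(d,u) \tag{5}$$

in lexicographic order. Since $a_j$ is open and inspected, $v$ lies in $N_{j+1}$, and (5) shows that its owner is $u$. If $d=0$, then $v=t$ and the claim follows.

Suppose $d\ge1$. Then $j+1<L$, and $t\notin N_{j+1}$ by (5), so step $j+1$ is carried out. Take a shortest open path from $v$ to $t$ that avoids $B_j$. Its later nodes have $d_j<d$, so by (5) they lie outside $N_{j+1}$. Its first arc is thus an open useful arc of $A_{j+1}$, with owner $u$ and with head at distance $d-1$.

Every open arc $(z,z')\in A_{j+1}$ satisfies $d_{j+1}(z')+1\ge d_j(z)$. By (5), none has a smaller pair of distance and owner than $(d-1,u)$. Hence $U_{j+1}=u$.

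**Claim 2.** *If no decisive arc is open, then no $a_j$ is reserved.*

Suppose that $a_j$ is reserved. Its head reaches $t$ by an open path with at most $L-j-1$ arcs that avoids $B_j$. Any reserved arc on this path belongs to a step later than $j$. It is open, so it is not decisive, and it was revealed before $a_j$ was classified. Hence $a_j$ is decisive. It is also open, which is a contradiction.

**Claim 3.** *Let $\mathcal E_j$ be the event that $a_j$ exists and is not reserved, and that $U_j$ is light at $j$ but heavy at $j+1$. Then $\mathbb P(\mathcal E_j)\le4\delta$.*

Condition on $\mathcal F_j$ throughout. For a source $u$, let $\sigma_u$ be the sum of $\pi_a$ over the open arcs of $A_j$ owned by $u$. We cover $\mathcal E_j$ by three events.

1. *The arc $a_j$ exists and is not exposed.* Given $\Gamma_j$, this requires that an unexposed useful arc exists and that all useful arcs ranked before the first such arc are closed. The probability is at most $\delta$.

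2. *The source $u=U_j$ is light at $j$, and $\sigma_u-\pi_{a_j}\ge\delta\eta_{j+1}$.* Condition on $\Gamma_j$ and on the identity of $a_j$. Every other arc of $A_j$ is then either closed or open with its original probability. By (4) and Markov's inequality, the probability is at most $\delta$.

3. *Some source $u$ is heavy at $j+1$, has $\sigma_u<2\delta\eta_{j+1}$, and owns an open exposed arc of $A_j$.* Condition on the states of all arcs of $A_j$. This determines every $\sigma_u$ and the sources that are heavy at $j+1$, and it does not change the distribution of $\Gamma_j$. A given source $u$ then owns an open exposed arc with probability at most $\sigma_u$. At most $1/\eta_{j+1}$ sources are heavy at $j+1$, so the probability is at most $2\delta$.

On $\mathcal E_j$, the arc $a_j$ has a light owner and is not reserved, so $\pi_{a_j}<\delta\eta_{j+1}$. If the first two events fail, the third therefore occurs. This proves Claim 3.

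Now suppose that the event in (c) occurs. The part of a successful path after its last visit to $C$ shows that $a_0$ exists. The source $U_0$ succeeds, so it lies outside $H$ and is light at 0.

By Claims 1 and 2, the exploration continues with $U_0=U_1=\dots=U_J$ until $t\in N_J$ for some $J\le L$. At that point $U_J$ is determined by $\mathcal F_J$, so it is heavy at $J$. Hence some $\mathcal E_j$ occurs. By Claim 3, the probability is at most $4L\delta=4s$. ∎

### 4.2 Thinning Inequalities

*Proof of Theorem 1* Let $I$ be the indicator that no source in $H$ succeeds using only revealed arcs. Let $\theta_u$ be the probability, given $\mathcal G$, that $u$ owns an open decisive arc. Both are determined by $\mathcal G$, and $\theta_u\le s$ by Lemma 1(a). By Lemma 1(b),

$$\mathbb Ef(H\cup R)\le\mathbb E\Big[I\prod_{u\in C}(1-x\theta_u)\Big].$$

If $I=1$ and no decisive arc is open, then no source in $H$ succeeds. Lemma 1(b) and (c) therefore give

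$$\mathbb E\Big[I\prod_{u\in C}(1-\theta_u)\Big]\le f(C)+4s .$$

For $0\le\theta\le s$ we have $-\ln(1-\theta)\le\theta/(1-s)$. Hence

$$1-x\theta\le e^{-x\theta}\le(1-\theta)^{x(1-s)} .$$

Jensen's inequality for the concave function $z\mapsto z^{x(1-s)}$ completes the proof. ∎

A weaker exponent holds with a bound on $|H|$ that does not depend on the deadline.

**Proposition 3** *For every $L$, $C$ and $s>0$, there is a set $H\subseteq C$ with $|H|\le1/s$ such that an $x$-sample $R$ of $C$ with $x\ge1/2$ satisfies $\mathbb Ef(H\cup R)\le\sqrt{f(C)+s}$.*

*Proof* By monotonicity we may take $x=1/2$. Start with $H=\emptyset$, and add nodes of $C$ as long as some addition lowers $f(H)$ by more than $s$. Then $|H|\le1/s$.

Put $g(R)=f(H\cup R)$ and $\Delta_u=g(R\setminus\{u\})-g(R\cup\{u\})$. This is the probability that $u$ succeeds while no node of $H\cup(R\setminus\{u\})$ does. Thus $0\le\Delta_u\le s$. These events are disjoint for $u\in R$, so $\sum_{u\in R}\Delta_u\le1$. As $\Delta_u$ does not depend on whether $u\in R$, we get $\sum_u\mathbb E\Delta_u\le2$. By (3), $\operatorname{Var}g\le s/2$.

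Decreasing events of independent arcs are positively correlated [20]. Hence $g(R)\,g(C\setminus R)\le f(C)$. The sets $R$ and $C\setminus R$ have the same distribution, so $(\mathbb Eg)^2\le f(C)+\operatorname{Var}g$. ∎

## 5 Approximation Algorithms

To apply Section 4, we extend the dependency digraph to a digraph $G_\rho$. Add a node for each target, with an arc of probability 1 from each member of the target. Add a sink $t$, with an arc of probability $\rho$ from each target node. With deadline $L=S+2$, every attack $C$ satisfies

$$f(C)=\mathbb E(1-\rho)^{D(C)} . \tag{6}$$

Throughout this section, $C^*$ is an optimal attack at level $\beta$. We put $X=D(C^*)$ and let $q$ be the least integer with $\mathbb P(X\le q)\ge\beta$. Then

$$\mathbb P(X<q)<\beta,\qquad q\ge\mathrm{OPT}_\beta . \tag{7}$$

If $q=0$ there is nothing to prove, so we assume $q\ge1$. Both algorithms try every $q\in\{1,\dots,M\}$ and return the feasible candidate with the largest $\widehat{\mathrm{LM}}_\gamma$.

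### 5.1 Arbitrary Propagation Probabilities

**Lemma 2** *Fix $K$ and $s>0$. There is a randomized polynomial-time algorithm that, with probability at least $0.99$, returns a feasible $C$ with*

$$f(C)\le\mathbb Ef(H\cup R)+4s$$

*for every $H\subseteq C^*$ with $|H|\le K$, where $R$ is a $\kappa$-sample of $C^*$.*

*Proof* Draw $Q=O(n/s^2)$ realizations of $G_\rho$, and let $Z_i$ be the set of original nodes that succeed in realization $i$. Let $\hat f(C)$ be the fraction of indices with $Z_i\cap C=\emptyset$. By Hoeffding's inequality, with probability at least $0.99$ we have $|\hat f-f|\le s$ on all attacks.

Enlarge $H$ within $C^*$ as long as adding one node lowers $\hat f$ by more than $s$. The resulting set $H'$ has at most $K+1/s$ nodes. The algorithm enumerates all feasible sets of at most this size, so it considers $H'$. Define

$$V'=\{u\notin H':\hat f(H')-\hat f(H'\cup\{u\})\le s\}\supseteq C^*\setminus H' .$$

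The algorithm solves the following convex program to additive accuracy $s$.

**Problem 1**

$$\min\ \frac1Q\sum_{i:\,Z_i\cap H'=\emptyset}\exp\Big(-\sum_{u\in Z_i\cap V'}y_u\Big)\quad\text{subject to}\quad\sum_{u\in V'}c_uy_u\le W-c(H'),\quad y\in[0,1]^{V'} .$$

The indicator vector of $C^*\setminus H'$ is feasible. Its value is $\mathbb E\hat f(H'\cup R)\le\mathbb E\hat f(H\cup R)$.

Let $\Phi(y)$ be the objective with each exponential replaced by $\prod_{u\in Z_i\cap V'}(1-y_u)$. This replacement does not increase the value. The function $\Phi$ is concave along any direction that raises one coordinate and lowers another at constant total cost. While two coordinates are fractional, we can therefore make one of them integral without increasing $\Phi$.

At most one fractional coordinate remains, and we set it to zero. The decrease of $\hat f$ caused by adding a node only shrinks as the set grows. By the definition of $V'$, this last step raises $\Phi$ by at most $s$.

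Together with $H'$, the rounded vector gives a feasible attack with $\hat f\le\mathbb E\hat f(H\cup R)+2s$. The algorithm returns the attack with the least $\hat f$ among those it constructs. Passing from $\hat f$ to $f$ costs a further $2s$. ∎

**Theorem 2** *Fix $S$, $\beta\in(0,1)$ and $\gamma\in(\beta^\kappa,1]$. For arbitrary costs and arc probabilities, there is an $(r,\beta,\gamma)$-approximation for every positive*

$$r<\sup_{\Lambda>0}\frac{\ln\gamma-\kappa\ln(\beta+e^{-\Lambda})}{\Lambda},$$

*and this supremum is positive. If $S$ is part of the input, the same statement holds with $\kappa$ replaced by $1/2$ throughout.*

*Proof* The supremum is positive because $\gamma>\beta^\kappa$. Fix $\Lambda$ for which the fraction exceeds $r$. Put $\lambda=\Lambda/q$ and $\rho=1-e^{-\lambda}$; polynomial precision in $\rho$ suffices for sampling. By (6) and (7),

$$f(C^*)=\mathbb Ee^{-\lambda X}\le\beta+e^{-\Lambda} .$$

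Apply Theorem 1 to $C^*$, and then Lemma 2 with $K=(L/s)^{3L}$. We obtain a feasible $C$ with

$$\mathbb Ee^{-\lambda D(C)}\le\phi_s:=(\beta+e^{-\Lambda}+4s)^{\kappa(1-s)}+4s .$$

Jensen's inequality, applied to the integral in (1), gives

$$\exp\big(-\lambda\,\mathrm{LM}_\gamma(D(C))\big)\le\frac1\gamma\,\mathbb Ee^{-\lambda D(C)} .$$

Therefore $\mathrm{LM}_\gamma(D(C))\ge q\ln(\gamma/\phi_s)/\Lambda$.

By the sampling fact, the final selection among candidates loses at most $2s\le2sq$. As $s\to0$, we have $\phi_s\to(\beta+e^{-\Lambda})^\kappa$. For a small enough constant $s$, the output thus has lower-tail mean at least $rq\ge r\cdot\mathrm{OPT}_\beta$.

If $S$ is part of the input, use Proposition 3 in place of Theorem 1. This is allowed because $\kappa\ge1/2$. ∎

The ratio does not depend on $S$. For $\gamma=\beta^b$, the choice $\Lambda=\ln(1/\beta)$ shows that the supremum is at least $\kappa-b-\kappa\ln2/\ln(1/\beta)$.

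**Corollary 1** *Assume NP ≠ RP and fix $S\ge4$. For the problem with arbitrary costs and arc probabilities, a constant-factor approximation exists when $\gamma>\beta^{1-1/e}$ and does not exist when $\gamma<\beta^{1-1/e}$.*

### 5.2 Propagation Probabilities Bounded Below

If no dependency arc is rare, Lemma 1 can reserve only arcs into the sink. The damage of an optimal attack then splits, up to a small error, into the damage of a few nodes and many small contributions.

**Theorem 3** *Fix $S$, $p_0\in(0,1]$, $0<\beta<\gamma\le1$ and $\varepsilon>0$. For arbitrary costs and arc probabilities that are all at least $p_0$, there is a $(\kappa-\varepsilon,\beta,\gamma)$-approximation.*

*Proof* We prove the ratio $\kappa-2\varepsilon$ for $\varepsilon<\kappa/2$, which suffices. Let $s<p_0$ be a small constant, chosen at the end. By (1) and (7),

$$\mu:=\mathrm{LM}_\gamma(\min(X,q))=\frac{\beta\,\mathrm{OPT}_\beta+(\gamma-\beta)q}{\gamma}\ \ge\ \max\Big\{\mathrm{OPT}_\beta,\ \frac{\gamma-\beta}{\gamma}\,q\Big\}. \tag{8}$$

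*Step 1: structure of the optimum.* Apply Section 4.1 to $C^*$ in $G_\rho$ with $\rho=1/(2q)$, and let $H$ be the resulting set. By Lemma 1(a), every reserved arc has probability at most $s<p_0$, so it enters $t$.

For a realization $\omega$ of the dependency arcs, run the forward pass with all arcs into $t$ closed. Let $Y_u(\omega)$ be the set of targets whose arcs into $t$ are reserved and owned by $u$. These sets are disjoint, and $u$ hits every target in $Y_u$. By Lemma 1(a), $|Y_u|\le s/\rho=2sq$.

Let $X'\le X$ be the number of targets that are hit by $H$ or belong to some $Y_u$. For arbitrary states of the arcs into $t$, the forward pass agrees with the one above until it reaches $t$. So all its reserved arcs come from the sets $Y_u(\omega)$.

Consider the event that the arcs into $t$ from these $X'$ targets are closed, while another target hit by $C^*$ has an open arc into $t$. Given $\omega$, it has probability $(1-\rho)^{X'}-(1-\rho)^X$. It is contained in the event of Lemma 1(c), so

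$$\mathbb E\big[(1-\rho)^{X'}-(1-\rho)^X\big]\le4s .$$

For $0\le i<q$ we have $(1-\rho)^i-(1-\rho)^{i+1}\ge1/(4q)$. It follows that $\mathbb E[\min(X,q)-\min(X',q)]\le16sq$. By (2),

$$\mathrm{LM}_\gamma(\min(X',q))\ge\mu-16sq/\gamma . \tag{9}$$

*Step 2: a linear program.* Draw scenarios $\omega_1,\dots,\omega_Q$ as in the sampling fact, with accuracy $s$ and with $\min(X',q)$ as the further variable. Write $D_i$ for the damage in scenario $i$. The algorithm finds $H$ by enumeration. Put

$$W'=W-c(H),\qquad V'=\{u\notin H:c_u\le\varepsilon^2W'/4\}.$$

Introduce a variable $y_u\in[0,1]$ for each $u\in V'$. Introduce a variable $z_{iuT}\ge0$ whenever, in scenario $i$, the target $T$ is hit by $u\in V'$ but not by $H$. Write $z_i=\sum_{u,T}z_{iuT}$.

**Problem 2**

$$\max\ \widehat{\mathrm{LM}}_\gamma\big(D_i(H)+z_i\big)$$

subject to, for all $i$, $u$ and $T$,

$$\sum_uc_uy_u\le W',\qquad z_{iuT}\le y_u,\qquad\sum_uz_{iuT}\le1,\qquad\sum_Tz_{iuT}\le2sq\,y_u,\qquad z_i\le q .$$

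By (1), this is a linear program of polynomial size. Let $\nu$ be its optimal value.

To bound $\nu$, let $y$ be the indicator vector of $C^*\cap V'$. For $u$ in this set, put $z_{iuT}=1$ when $T\in Y_u(\omega_i)$ is not hit by $H$. Set the other variables to zero. In any scenario with $z_i>q$, scale the variables $z_{iuT}$ down so that $z_i=q$. This solution is feasible.

At most $4/\varepsilon^2$ nodes of $C^*\setminus H$ lie outside $V'$, and each accounts for at most $2sq$ targets. So $D_i(H)+z_i\ge\min(X'(\omega_i),q)-8sq/\varepsilon^2$ in every scenario. With (9), this gives

$$\nu\ge\mu-16sq/\gamma-8sq/\varepsilon^2-s . \tag{10}$$

*Step 3: rounding.* Take an optimal solution of Problem 2. Let $R$ contain each $u\in V'$ independently with probability $(1-\varepsilon)y_u$. The cost of $R$ has mean at most $(1-\varepsilon)W'$ and variance at most $(\varepsilon W')^2/4$. By Chebyshev's inequality, $H\cup R$ is feasible with probability at least $3/4$.

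Treating absent variables as zero, define

$$g_i(R)=\sum_T\Big[1-\prod_{u\in R}\Big(1-\frac{z_{iuT}}{y_u}\Big)\Big].$$

Each term is at most 1, and it vanishes unless $T$ is hit by $R$ and not by $H$ in scenario $i$. Hence $D_i(H\cup R)\ge D_i(H)+g_i(R)$. Since $1-e^{-z}\ge\kappa z$ on $[0,1]$,

$$\mathbb Eg_i=\sum_T\Big[1-\prod_u\big(1-(1-\varepsilon)z_{iuT}\big)\Big]\ge\kappa(1-\varepsilon)z_i .$$

For $y_u>0$, changing whether $u\in R$ changes $g_i$ by at most $\ell_{iu}=\sum_Tz_{iuT}/y_u\le2sq$. By (3),

$$\operatorname{Var}g_i\le\sum_uy_u\ell_{iu}^2\le2sq\,z_i\le2sq^2 .$$

So $\mathbb E(\mathbb Eg_i-g_i)^+\le q\sqrt{2s}$ for every $i$. By Markov's inequality, the average of $(\mathbb Eg_i-g_i)^+$ over the scenarios is at most $4q\sqrt{2s}$ with probability at least $3/4$. By (2), with probability at least $1/2$ the attack $H\cup R$ is feasible and satisfies

$$\widehat{\mathrm{LM}}_\gamma(D(H\cup R))\ge\kappa(1-\varepsilon)\nu-4q\sqrt{2s}/\gamma .$$

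Ten independent roundings raise this probability above $0.99$.

Combining this bound with (10), the sampling fact and $q\ge1$, the returned attack $C$ satisfies

$$\mathrm{LM}_\gamma(D(C))\ge\kappa(1-\varepsilon)\mu-q\Big(\frac{16s+4\sqrt{2s}}{\gamma}+\frac{8s}{\varepsilon^2}+2s\Big).$$

Choose $s$ so that the expression in parentheses is at most $\varepsilon(\gamma-\beta)/\gamma$. By (8), the right side is at least $(\kappa-2\varepsilon)\mu\ge(\kappa-2\varepsilon)\mathrm{OPT}_\beta$. ∎

## 6 Conclusion

For any fixed $S\ge4$, and assuming NP ≠ RP, risk-averse critical node detection with costs passes from constant-factor approximability to nearly linear inapproximability at the tail level $\beta^{1-1/e}$. Rare transmissions cause this loss of confidence. When probabilities are bounded below, an arbitrarily small relaxation of the level gives the optimal ratio $1-1/e$, up to $\varepsilon$.

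Several cases remain open:

- When $S$ is part of the input, our bounds place the threshold between $\beta^{1-1/e}$ and $\beta^{1/2}$.
- Above the threshold, we have not determined the best constant ratio for arbitrary probabilities.
- Proposition 1 uses unequal costs, so it does not locate the threshold for unit costs.
- Pairwise connectivity in layers with cycles is in general not of the form in Definition 1, and our algorithms do not cover it.
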